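# The calibration of resampling penalties on convex models in least-squares regression with random design and heteroscedastic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling penalties are known to choose optimally among linear models. We ask whether they can choose among convex models, and prove that they can for exactly one value of their multiplicative constant. This value is $\sqrt{V(V-1)}$ for $V$-fold penalties, in place of the classical $V-1$, and $\sqrt2$ for Efron's bootstrap, in place of $1$. It yields an oracle inequality for arbitrary bounded convex subsets of the span of a dictionary. Any other value, smaller or larger, fails on a collection of two models. For $V$-fold penalties, the leading constant and the dependence of the remainder on $V$ are sharp, and so is the admissible size $\sqrt n$ of the dictionary, up to a logarithm. We also show that leave-one-out fails on convex models.

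*keywords*: regression, least-squares, convex model, resampling penalty, cross-validation, oracle inequality.

*AMS2000*: 62G08, 62G09, 60E15.

## 1 Introduction

A main reason for studying the concentration of the excess risk is that it gives access to optimal constants in model selection. Saumard [Sa17] puts forward this motivation, with the slope heuristics and resampling as examples. Following [Ch14, GW17], he then studies the excess risk on a *convex* model, with random design and heteroscedastic noise. The selection results that motivate his work, however, concern *linear* models or estimators. It is natural to ask whether the same procedures can select among convex models.

For linear models the picture is well established. Efron's bootstrap penalty [Ef83] and the $V$-fold penalty [Bu89, Ar08] are almost unbiased when multiplied by $1$ and $V-1$ respectively. They are then asymptotically optimal for heteroscedastic regressograms [Ar08, Ar09], and the $V$-fold result extends to strongly localized bases [NS17] and to density estimation [AL16]. A larger multiplier merely inflates the leading constant of the oracle inequality. The slope heuristics [BM07, AM09] states that the optimal penalty is twice the minimal one.

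Less is known for nonlinear estimators. General oracle inequalities for cross-validation, such as [VDL06], compare estimators trained on a subsample and not on the whole sample. For Gaussian noise of known variance, Bellec and Zhang [BZ21] select among Lipschitz estimators, convex projections included, by Stein's unbiased risk estimate. Their remainder grows with the degrees of freedom of the candidates, and they show that such growth is unavoidable for that rule. In the same Gaussian setting, it is known that perturbation methods estimate the risk at a raised noise level [OLT24].

In this paper we show that the classical calibration breaks down on convex models, and that a single calibration replaces it. With the new constant, the selected estimator competes with the best estimator trained on the whole sample. The noise level may be unknown, and nothing is assumed about the shape, bias or complexity of the models. With the classical constant, the excess risk can be of the same order as if no constraint had been imposed. Overpenalizing is not safe either. To our knowledge, neither the constant nor its uniqueness has been noticed before.

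The mechanism can be described with the objects of [Sa17]. There, the excess risk is described by $\tilde s_0^2$, where $\tilde s_0$ minimizes $s^2-\mathbf E_\ell(s)$ and $\mathbf E_\ell$ is the expected local supremum of the linear empirical process. The ideal penalty corresponds to $\mathbf E_\ell(\tilde s_0)$. On a linear model this is twice the excess risk and is quadratic in the noise level. On a convex model $\mathbf E_\ell$ is only concave, so the ideal penalty can be far larger than the excess risk, and a small relative bias is fatal. We prove that the ideal penalty is always *linear* in the noise level, up to an error of the order of the excess risk. This dictates the constant.

Section 2 sets the framework and gives an expansion of the penalties. The oracle inequality and the lower bounds are stated in Section 3, and Section 4 contains the proofs.

## 2 Resampling in heteroscedastic regression on convex models

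### 2.1 Setting

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of a pair with law $P$, where
$$Y=g_*(X)+\sigma(X)\varepsilon,\qquad \mathbb E[\varepsilon|X]=0,\quad \mathbb E[\varepsilon^2|X]=1 .$$
We write $P_n$ for the empirical measure, $\|\cdot\|$ for the norm of $L_2(P^X)$, $|\cdot|$ for the Euclidean norm, and $\gamma(g)(x,y)=(y-g(x))^2$.

Let $S$ be the span of an orthonormal dictionary $\varphi=(\varphi_1,\dots,\varphi_D)$, and let $g_S$ be the projection of $g_*$ onto $S$. For $g\in S$, set
$$f_g=\gamma(g)-\gamma(g_S),\qquad \ell(g)=Pf_g=\|g-g_S\|^2 .$$
The models $\mathcal G_1,\dots,\mathcal G_M$ are nonempty closed convex subsets of $S$, and $\hat g_m$ is a measurable minimizer of $P_nf_g$ over $\mathcal G_m$. We use two conditions of the kind assumed in [Sa17].

**Condition 1.** *There is $L\ge 1$ such that $\|g\|_\infty\le L\sqrt D\,\|g\|$ for all $g\in S$.*

**Condition 2.** *There is $A>0$ such that $|Y-g_S(X)|\le A$ a.s. and $\|g-g_S\|_\infty\le A$ for all $g\in\bigcup_m\mathcal G_m$.*

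### 2.2 Resampling penalties

Let $P_n^W$ be the empirical measure of a resample, and let $\hat g_m^W$ minimize $P_n^Wf_g$ over $\mathcal G_m$. Denote by $\mathbb E_W$ the expectation given the data. For $C\ge0$, define
$$\mathrm{pen}_C(m)=C\,\mathbb E_W\big[(P_n-P_n^W)f_{\hat g_m^W}\big],\qquad \mathrm{crit}_C(m)=P_nf_{\hat g_m}+\mathrm{pen}_C(m),$$
and let $\hat m$ minimize $\mathrm{crit}_C$. Replacing $f_g$ by $\gamma(g)$ shifts all criteria by the same amount, so $\hat m$ is computable from the data. We consider two schemes.

*Subsampling.* A set of $p\le n/2$ indices, drawn independently of the data from any distribution, is removed. We put $V=n/p$ and call $P^{\rm out}$ the empirical measure of the removed points. This covers hold-out and leave-$p$-out. It also covers the $V$-fold scheme, in which the removed set is uniform among $V$ blocks of equal size. The cross-validation criterion is $\mathrm{CV}(m)=\mathbb E_W[P^{\rm out}f_{\hat g_m^W}]$.

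*Bootstrap.* The resample consists of $n$ independent draws from $P_n$.

With $\eta=L\sqrt{D\ln n/n}$, we attach the following quantities to the two schemes.

| | subsampling | bootstrap |
|---|---|---|
| noise inflation $\lambda$ | $\sqrt{V/(V-1)}$ | $\sqrt2$ |
| classical constant $C_{\rm lin}$ | $V-1$ | $1$ |
| new constant $C_*=\lambda C_{\rm lin}$ | $\sqrt{V(V-1)}$ | $\sqrt2$ |
| remainder $\Delta$ | $A^2\big(V\ln(2M)+D\eta^2\big)$ | $A^2\big(\ln(2M)+D\eta\big)$ |

In both cases $1<\lambda\le\sqrt2$.

### 2.3 On the effect of raising the noise level

Put $\zeta=(Y-g_S(X))\varphi(X)$. This vector is centered, satisfies $|\zeta|\le AL\sqrt D$, and has a covariance $\Gamma\preceq A^2I$. We parametrize $S$ by
$$g=g_S+n^{-1/2}\langle u,\varphi\rangle,\qquad u\in\mathbb R^D,$$
so that $n\ell(g)=|u|^2$. The model $\mathcal G_m$ becomes a compact convex set $K_m$, with Euclidean projection $\Pi_m$. For $G\sim N(0,\Gamma)$ and $t\ge1$, set
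$$R_m(t)=\mathbb E|\Pi_m(tG)|^2,\qquad R_m=R_m(1),\qquad w_m(t)=2\,\mathbb E\langle G,\Pi_m(tG)\rangle .$$

**Lemma 3.** *Let $\Pi$ be the projection onto a nonempty closed convex set, which need not contain $0$. For all $y$ and $t\ge1$,*
$$|\Pi y|\le|\Pi(ty)|\le t|\Pi y|,\qquad 0\le\langle y,\Pi(ty)-\Pi y\rangle\le(t-1)|\Pi y|^2 .$$
*Consequently,*
$$R_m\le R_m(t)\le t^2R_m,\qquad 0\le w_m(t)-w_m(1)\le2(t-1)R_m .\tag{1}$$

The comparison of norms is classical in the analysis of projected gradient methods, see [CM87]. What matters here is that the increment of $w_m$ is controlled by the risk $R_m$, and not by $w_m$ itself. The next proposition links these Gaussian quantities to the regression problem.

**Proposition 4.** *Assume Conditions 1 and 2. There is a numerical constant $c_0$ such that, for every $\theta\in[c_0\eta,1]$, there is a variable $T\ge0$ with $\mathbb ET\le c_0\Delta/\theta$ and the following property. For all $m$, each of*
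$$n\ell(\hat g_m)-R_m,\qquad n(P-P_n)f_{\hat g_m}-w_m(1),\qquad n\,\mathrm{pen}_{C_*}(m)-w_m(\lambda)$$
*is at most $\theta R_m+T$ in absolute value. For subsampling, the same holds for $n\mathrm{CV}(m)-R_m(\lambda)$.*

The ideal penalty is thus $w_m(1)/n$, whereas the classical penalty estimates $w_m(\lambda)/(\lambda n)$. If $g_S\in\mathcal G_m$, then $w_m(1)\ge2R_m$, and (1) shows that the ratio of the second quantity to the first lies in $[1/\lambda,1]$. By (6) below, small and large cubes approach the two ends of this interval.

## 3 Main results

**Theorem 5.** *Assume Conditions 1 and 2 and take $C=C_*$. There is a numerical constant $c_1$ such that, for every $\theta\in[c_1\eta,1]$,*
$$\mathbb E\Big[\ell(\hat g_{\hat m})-(2\lambda-1+\theta)\min_m\ell(\hat g_m)\Big]_+\le\frac{c_1\Delta}{\theta n}.\tag{2}$$
*For subsampling, the minimizer of $\mathrm{CV}$ satisfies (2) with the larger constant $\lambda^2$ in place of $2\lambda-1$.*

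Since $\|g-g_*\|^2=\ell(g)+\|g_S-g_*\|^2$, inequality (2) also holds for the loss $\|g-g_*\|^2$. For subsampling, its remainder is
$$\frac{c_1A^2}{\theta}\Big(\frac{V\ln(2M)}{n}+\frac{L^2D^2\ln n}{n^2}\Big).\tag{3}$$
The dimension therefore plays no role when $D\le\sqrt{n/\ln n}$. This includes the range $D\le\sqrt n/\ln n$ considered in [Sa17]. For the bootstrap we obtain the same conclusion when $D^3\ln n\le n$, and we do not know whether that range is optimal. Markov's inequality gives the following consequence.

**Corollary 6.** *Use subsampling with $C=C_*$. Suppose that $A$ and $L$ are fixed, $D\le\sqrt{n/\ln n}$, $V\to\infty$, and $V\ln(2M)=o_{\mathbb P}(n\min_m\ell(\hat g_m))$. Then $\ell(\hat g_{\hat m})/\min_m\ell(\hat g_m)\to1$ in probability.*

All our lower bounds take place in the following *histogram example*. The design is uniform on $[0,1)$, $S$ is the space of regular histograms with $D$ cells, $g_*=0$, and $\varepsilon$ is a random sign independent of $X$. Unless stated otherwise, $\sigma\equiv1$. There are $M=2$ models, and Conditions 1 and 2 hold with $A=L=1$.

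**Theorem 7.** *Use the bootstrap, or subsampling with $V$ fixed. Take $C=\kappa C_*$ with $\kappa\ge0$ fixed, and let $n,D\to\infty$ with $\Delta$ bounded. In each case below there are two models, a single function and a sup-norm ball of $S$, for which the conclusion holds with probability tending to one.*

*(i) If $\kappa<1$, then $\min_m\ell(\hat g_m)=0$ and $\ell(\hat g_{\hat m})\ge(1-\kappa)^2D/(18n)$.*

*(ii) If $\kappa>1$, then $\min_m\ell(\hat g_m)\le1/n$ and $\ell(\hat g_{\hat m})=(\kappa-1)\sqrt D/(2n)$.*

*(iii) If $\kappa=1$ and $b<2\lambda-1$ is given, then $\min_m\ell(\hat g_m)\ge D/(2n)$ and $\ell(\hat g_{\hat m})\ge b\min_m\ell(\hat g_m)$.*

Hence an oracle inequality with a remainder of order $1/n$ and *any* fixed leading constant forces $C=C_*$. The best leading constant is then $2\lambda-1$. In contrast with linear models, no $V$-fold penalty with $V$ and $C$ fixed is asymptotically optimal.

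The classical constant falls under case (i). For the $V$-fold scheme it gives Burman's bias-corrected cross-validation [Bu89, Ar08]. So on convex models, the bias correction destroys an oracle inequality that plain cross-validation satisfies.

The slope heuristics fails as well. The constant $C_*$ is both the minimal and the optimal one, so it must not be doubled. Moreover, the proof shows that taking twice the expected empirical excess risk as a penalty leads to conclusion (ii) with $\kappa=2$.

The last result shows that both terms of (3) are needed.

**Theorem 8.** *In each case below there are two models with $\min_m\ell(\hat g_m)=0$ for which the conclusion holds.*

*(i) Use subsampling with $V$ fixed and $C=(1-s)V$, where $s\in(0,1]$ is fixed. Let $\sqrt n\ll D\le n$. For a suitable noise level $\sigma$ with values in $\{0,1\}$,*
$$\mathbb P\Big(\ell(\hat g_{\hat m})\ge\frac{s^5D^2}{500\,n^2}\Big)\to1 .$$

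*(ii) Use the $V$-fold scheme with $C=C_*$. There are numerical constants $c_2>0$ and $V_0$ such that, for each $V\ge V_0$, some $D$, and all large multiples $n$ of $V$,*
$$\mathbb P\big(\ell(\hat g_{\hat m})\ge c_2V/n\big)\ge1/50 .$$

*(iii) Use leave-one-out, that is, the $n$-fold scheme, with $C=C_*$, with $C=C_{\rm lin}$, or with the criterion $\mathrm{CV}$. For each large enough $D$ and all large $n$,*
$$\mathbb P\big(\ell(\hat g_{\hat m})\ge D^{1/3}/(2n)\big)\ge1/4 .$$

Since $C_*<V$, part (i) shows that the second term of (3) is sharp up to the logarithm. The size $\sqrt n$ for the dictionary is thus a true threshold for these penalties. Parts (ii) and (iii) show that many folds can be harmful. This contrasts with the linear models of [AL16], for which the variance of the criterion decreases with $V$.

## 4 Proofs

Below, $c$ denotes a numerical constant that may change from line to line, and $\mathcal N$ is a standard normal variable. We use freely Gaussian concentration, Bernstein's inequality and the Efron–Stein inequality [BLM13]. Two further tools, Theorems 9 and 10, are recalled at the end of the section.

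### 4.1 Proofs related to Section 2

**Proof of Lemma 3.** Let $t>1$, $u=\Pi y$ and $v=\Pi(ty)$. The variational inequalities of the two projections give
$$\langle v,v-u\rangle\le t\langle y,v-u\rangle\le t\langle u,v-u\rangle .$$
Subtracting $\langle u,v-u\rangle$ from the outer terms yields $|v-u|^2\le(t-1)\langle u,v-u\rangle$. Hence $\langle u,v-u\rangle\ge0$ and $|v-u|\le(t-1)|u|$, which proves the comparison of norms. It also follows that the left term of the display is nonnegative and that the right term is at most $t(t-1)|u|^2$. Taking expectations gives (1). ∎

**Proof of Proposition 4.** Fix $\theta\in[\eta,1/30]$. In particular $D\le n$. For two families of random variables, write $a_m\approx a'_m$ if
$$\mathbb E\max_m\big(|a_m-a_m'|-c\theta R_m\big)_+\le c\Delta/\theta .$$
After dividing $\theta$ by a numerical constant, it suffices to prove the four expansions in this sense.

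The relation $\approx$ is preserved by sums of a bounded number of terms and by bounded factors. By Jensen's inequality, it is also preserved by averages and conditional expectations. We may therefore work with a single resample.

The letter $N$ denotes a nonnegative variable, not depending on $m$, such that $\mathbb EN^2\le c\Delta$. It may be enlarged from line to line. Put $b_m=\sqrt{R_m}+N$. Since $N\sqrt{R_m}\le\theta R_m+N^2/\theta$ and $\eta\le\theta$,
$$|a_m|\le c\,(Nb_m+\eta b_m^2)\ \text{ for all }m\quad\Longrightarrow\quad a_m\approx0 .\tag{4}$$

*Step 1: Gaussian quantities.* Let $G,G'$ be independent $N(0,\Gamma)$ vectors and $1\le t\le\sqrt2$. The variable $|\Pi_m(tG)|$ is a $tA$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a union bound give
$$\max_m\big||\Pi_m(tG)|-\sqrt{R_m(t)}\big|\le N .$$
By (1) and (4), it follows that $|\Pi_m(tG)|\le cb_m$ and $|\Pi_m(tG)|^2\approx R_m(t)$.

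Given $G$, the scalar products of $G'$ with the unit vectors directing the $\Pi_m(tG)$ are centered Gaussian variables of variance at most $A^2$. Their largest square has mean at most $cA^2\ln(2M)$. Thus $|\langle G',\Pi_m(tG)\rangle|\le cNb_m$, and so $\langle G',\Pi_m(tG)\rangle\approx0$.

Now let $F_m(y)=\max_{u\in K_m}\{2\langle y,u\rangle-|u|^2\}$, whose gradient is $2\Pi_m$. We use the rotation argument of Maurey and Pisier [Pi86]. With $G_\alpha=G\sin\alpha+G'\cos\alpha$,
$$F_m(tG)-F_m(tG')=2t\int_0^{\pi/2}\langle\partial_\alpha G_\alpha,\Pi_m(tG_\alpha)\rangle\,d\alpha .$$
Each pair $(G_\alpha,\partial_\alpha G_\alpha)$ has the law of $(G,G')$. Averaging over $\alpha$ and $G'$ gives $F_m(tG)\approx\mathbb EF_m(tG)$. Finally, $2t\langle G,\Pi_m(tG)\rangle=F_m(tG)+|\Pi_m(tG)|^2$, so that
$$2\langle G,\Pi_m(tG)\rangle\approx w_m(t).$$

*Step 2: Gram matrices.* Let $(Q,t)$ stand for $(P_n,1)$ or $(P_n^W,\lambda)$. Set $\Sigma_Q=Q(\varphi\varphi^T)$ and $z_Q=\sqrt n\,Q\zeta$. Then
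$$nQf_g=\langle u,\Sigma_Qu\rangle-2\langle z_Q,u\rangle .$$
We apply Theorem 10 with $b=2L^2D/n$ and $x=6\eta$. For $P_n$ and for a subsample, it applies directly. For the bootstrap, we apply it given the data, on the event $\|\Sigma_{P_n}-I\|_{\rm op}\le6\eta$, to the resampled vectors multiplied by $\Sigma_{P_n}^{-1/2}$. We obtain an event $\Omega$, of probability at least $1-4n^{-5}$, on which
$$\|\Sigma_Q-I\|_{\rm op}\le15\eta\le1/2\quad\text{for both choices of }Q .$$
On the models we have $|f_g|\le3A^2$ and $|u|\le A\sqrt n$. Hence every family compared below satisfies $\mathbb E\max_ma_m^2\le cA^4n^2$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $cA^2\le c\Delta$. From now on we argue on $\Omega$.

*Step 3: coupling.* On an enlarged probability space, there is $G\sim N(0,\Gamma)$ such that $e=|z_Q-tG|$ satisfies
$$\mathbb Ee^2\le cA^2D\eta^2\le c\Delta .$$
For $P_n$ and for a subsample, this is Theorem 9.

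For the bootstrap, let $Z$ be the Gaussian vector coupled with $z_{P_n}$, and put $z'=z_{P_n^W}-z_{P_n}$. Given the data, $z'$ is a normalized sum of $n$ i.i.d. centered vectors of norm at most $2AL\sqrt D$. Their covariance is $\tilde\Gamma-\bar\zeta\bar\zeta^T$, where $\tilde\Gamma=P_n(\zeta\zeta^T)$ and $\bar\zeta=P_n\zeta$. By Theorem 9 and the triangle inequality, the quadratic Wasserstein distance from the conditional law of $z'$ to $N(0,\Gamma)$ is at most
$$cA\sqrt D\,\eta+|\bar\zeta|+\|\tilde\Gamma^{1/2}-\Gamma^{1/2}\|_{\rm HS}.$$
We have $\mathbb E|\bar\zeta|^2\le A^2D/n$. For the last term, work on the range of $\Gamma$ and compute matrix entries between eigenvectors of $\tilde\Gamma$ and eigenvectors of $\Gamma$. The inequality $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ then gives
$$\mathbb E\|\tilde\Gamma^{1/2}-\Gamma^{1/2}\|_{\rm HS}^2\le\mathbb E\|(\tilde\Gamma-\Gamma)\Gamma^{-1/2}\|_{\rm HS}^2\le\frac{\mathbb E\big[|\zeta|^2\langle\zeta,\Gamma^{-1}\zeta\rangle\big]}n\le\frac{A^2L^2D^2}n .$$
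So there is $Z'$, with conditional law $N(0,\Gamma)$ given the data and $Z$, such that $\mathbb E|z'-Z'|^2\le cA^2D\eta^2$. We take $G=(Z+Z')/\sqrt2$.

*Step 4: one least-squares fit.* Let $u_m$ be the parameter of the minimizer $\hat g_m^Q$ of $Qf_g$ over $\mathcal G_m$, and let $v_m=\Pi_m(tG)$. The optimality condition reads $u_m=\Pi_m\big(z_Q-(\Sigma_Q-I)u_m\big)$. Therefore
$$|u_m-v_m|\le e+15\eta|u_m|,\qquad |u_m|\le2(|v_m|+e)\le cb_m .$$
It follows that $|u_m|^2$ and $|v_m|^2$ differ by at most $c(Nb_m+\eta b_m^2)$.

The vectors $u_m$ and $v_m$ minimize over $K_m$ the functions $\langle u,\Sigma_Qu\rangle-2\langle z_Q,u\rangle$ and $|u|^2-2t\langle G,u\rangle$ respectively. At both points these functions differ by at most $c(Nb_m+\eta b_m^2)$, hence so do their minima. By (4) and Step 1,
$$n\ell(\hat g_m^Q)\approx R_m(t),\qquad nQf_{\hat g_m^Q}\approx R_m(t)-t\,w_m(t).\tag{5}$$
The choice $Q=P_n$ gives the first two expansions.

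*Step 5: the subsampling penalty.* On the models, $|f_g|\le3A^2$ and $Pf_g^2\le9A^2\ell(g)$. Condition on the removed indices and the retained observations. Bernstein's inequality and a union bound give
$$n\big|(P^{\rm out}-P)f_{\hat g_m^W}\big|\le cN'(|u_m|+N'),\qquad \mathbb EN'^2\le cA^2V\ln(2M).$$
Thus $nP^{\rm out}f_{\hat g_m^W}\approx R_m(\lambda)$, which proves the expansion of $\mathrm{CV}$. Moreover, $P_n-P_n^W=(P^{\rm out}-P_n^W)/V$ and $C_*/V=1/\lambda$. By (5),
$$n\,\mathrm{pen}_{C_*}(m)\approx\lambda^{-1}\big[R_m(\lambda)-R_m(\lambda)+\lambda w_m(\lambda)\big]=w_m(\lambda).$$

*Step 6: the bootstrap penalty.* With $Q=P_n^W$,
$$n(P_n-P_n^W)f_{\hat g_m^W}=2\langle z',u_m\rangle+\langle u_m,(\Sigma_{P_n}-\Sigma_Q)u_m\rangle .$$
The last term is at most $c\eta b_m^2$ in absolute value. By Step 4,
$$|\langle z',u_m\rangle-\langle Z',v_m\rangle|\le\big(|z'-Z'|+15\eta|Z'|\big)|u_m|+e|Z'| .$$
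We have $\eta^2\,\mathbb E|Z'|^2\le A^2D\eta^2$ and $\mathbb E[e|Z'|]\le cA^2D\eta\le c\Delta$, so (4) applies to this difference. Now $\sqrt2Z'=G+G'$, where $G'=(Z'-Z)/\sqrt2$ is independent of $G$. By Step 1,
$$\sqrt2\,n(P_n-P_n^W)f_{\hat g_m^W}\approx2\langle G,v_m\rangle+2\langle G',v_m\rangle\approx w_m(\sqrt2).$$
Taking expectations given the data ends the proof. ∎

### 4.2 Proofs related to Section 3

For $C=\kappa C_*$, Proposition 4 gives
$$|n\,\mathrm{crit}_C(m)-\mu_m|\le(2+\kappa)(\theta R_m+T),\qquad \mu_m:=R_m+\kappa w_m(\lambda)-w_m(1).$$

**Proof of Theorem 5.** For $\kappa=1$, (1) gives $R_m\le\mu_m\le(2\lambda-1)R_m$. Take $\theta\le1/6$. By the definition of $\hat m$, for every $m$,
$$(1-3\theta)R_{\hat m}\le(2\lambda-1+3\theta)R_m+6T .$$
We also have $n\ell(\hat g_{\hat m})\le(1+\theta)R_{\hat m}+T$ and $(1-\theta)R_m\le n\ell(\hat g_m)+T$. Hence
$$n\ell(\hat g_{\hat m})\le(2\lambda-1+c\theta)\,n\min_m\ell(\hat g_m)+cT .$$
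Rescaling $\theta$ proves (2). For cross-validation, replace $\mu_m$ by $R_m(\lambda)\in[R_m,\lambda^2R_m]$. ∎

**Proof of Theorem 7.** In the histogram example, with $\varphi$ the normalized indicators of the cells, $\Gamma=I$. The ball $\mathcal B(r)=\{g\in S:\|g\|_\infty\le r/\sqrt n\}$ corresponds to the cube $[-a,a]^D$ with $a=r/\sqrt D$. Gaussian integration by parts gives, for this model,
$$R=D\,\mathbb E\min(\mathcal N^2,a^2)\le r^2,\qquad w(t)=2tD\,\mathbb P(|\mathcal N|\le a/t).\tag{6}$$
In particular, $w(1)\ge r\sqrt D$ when $a\le1$. By (1) and $2(\lambda-1)\le1$,
$$(\kappa-1)w(1)\le\mu\le(\kappa-1)w(1)+(1+\kappa)R .$$
For a model reduced to one function $g$, we have $w\equiv0$ and $\mu=R=n\ell(g)$. Since $\Delta$ is bounded and $\eta\to0$, all the errors in Proposition 4 are $o(R_m)+O_{\mathbb P}(1)$ if $R_m$ is bounded, and $o_{\mathbb P}(R_m)$ if $R_m\to\infty$.

(i) Take $\{0\}$ and $\mathcal B(r)$ with $r=(1-\kappa)\sqrt D/3$. The first criterion is zero. For the ball, $\mu\le-3r^2+2r^2=-r^2$, so it is selected with probability tending to one. Its risk satisfies $R\ge r^2\,\mathbb P(|\mathcal N|>1/3)\ge0.7r^2$. Hence $n\ell(\hat g_{\hat m})\ge r^2/2$ with probability tending to one.

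(ii) Take $\mathcal B(1)$, for which $\mu\ge(\kappa-1)\sqrt D$, and a constant function $g$ with $n\ell(g)=(\kappa-1)\sqrt D/2$. The constant is selected with probability tending to one.

Suppose instead that the penalty is twice the expected empirical excess risk. It vanishes on $\{g\}$, and on $\mathcal B(1)$ it equals $-2\mathbb EP_nf_{\hat g}=(2w(1)+O(1))/n$. The criterion of the ball is then $(w(1)+O_{\mathbb P}(1))/n$, and the argument applies with $\kappa=2$.

(iii) Take $\mathcal B(\sqrt n)$. Then $a\to\infty$, and (6) gives $R\sim D$ and $\mu\sim(2\lambda-1)D$. The other model is a constant function with $n\ell(g)=b'D$, where $\max(1,b)<b'<2\lambda-1$. It is selected with probability tending to one, while the ball has loss $(1+o_{\mathbb P}(1))D/n$. ∎

**Proof of Theorem 8.** In each part the first model is $\{0\}$, whose loss and criterion vanish. We write $\hat g$ and $\mathrm{crit}$ for the estimator and the criterion of the second model.

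(i) Let $q=sD/(2n)$, and let $\sigma$ be the indicator of a set that occupies a fraction $q$ of each cell. The second model is $\{g\in S:\|g\|_\infty\le\alpha\}$ with $\alpha=s^2D/(6n)$. Note that $\alpha\sqrt n\to\infty$.

Let $J$ be the number of cells that contain exactly one nonzero response. Then
$$\mathbb EJ=nq(1-q/D)^{n-1}\ge nq(1-s/2).$$
Replacing one observation changes $J$ by at most $2$, and only if the old or the new response is nonzero. By the Efron–Stein inequality, $\operatorname{Var}J\le4nq$.

Compare $\hat g$ with the function equal to $\alpha$ times the nonzero response on these $J$ cells, and to $0$ elsewhere. This gives $P_nf_{\hat g}\le\alpha^2-2\alpha J/n$. Also,
$$(P^{\rm out}-P_n^W)f_{\hat g^W}\le\alpha^2-2P^{\rm out}(Y\hat g^W)+2\alpha P_n^W|Y| .$$
Here $P^{\rm out}(Y\hat g^W)$ is centered with variance at most $\alpha^2V/n$, and $P_n^W|Y|$ has mean $q$ and variance at most $2/n$. Since $C/V=1-s$ and $sq=3\alpha$,
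$$\mathrm{crit}\le2\alpha^2-\alpha sq+O_{\mathbb P}(\alpha/\sqrt n)=-\alpha^2(1+o_{\mathbb P}(1)).$$
The ball is therefore selected with probability tending to one.

At most $n\alpha$ cells contain more than $1/\alpha$ observations. On all the other cells counted by $J$, we have $|\hat g|=\alpha$. Since $J\ge sD/4-o_{\mathbb P}(D)$ and $n\alpha\le sD/6$,
$$\ell(\hat g)\ge\alpha^2(J-n\alpha)/D\ge\alpha^2\big(s/12-o_{\mathbb P}(1)\big).$$
As $\alpha^2s/12=s^5D^2/(432n^2)$, the claim follows.

(ii) Let $k=2^V$. For $y\in\mathbb R^k$, let $h(y)=\max_iy_i$ and $\psi=\nabla h$. Thus $\psi(y)$ is almost everywhere the basis vector of the largest coordinate. For independent standard Gaussian vectors $Z_1,\dots,Z_V$, put
$$z=\frac1{\sqrt V}\sum_jZ_j,\qquad y_j=\frac1{\sqrt{V-1}}\sum_{l\ne j}Z_l,\qquad U=\frac1{\sqrt V}\sum_j\langle Z_j,\psi(y_j)\rangle .$$
We first show that the variance of $U$ is at least of order $V$.

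Let $\Psi(x)=\mathbb E\langle\psi(y),\psi(y')\rangle$, where $y,y'$ are standard Gaussian vectors with correlation $x$. By Hermite expansion, $\Psi$ is a power series with nonnegative coefficients, hence convex on $[0,1]$. The correlation of $y_1$ and $y_2$ is $x_0=(V-2)/(V-1)$. For a smooth gradient $\psi$, integration by parts in $Z_1$ and $Z_2$ and the symmetry of $\nabla\psi$ give
$$\mathbb E\big[\langle Z_1,\psi(y_1)\rangle\langle Z_2,\psi(y_2)\rangle\big]=\frac{\mathbb E\operatorname{tr}[\nabla\psi(y_1)\nabla\psi(y_2)]}{V-1}=\frac{\Psi'(x_0)}{V-1}.$$
The outer terms are continuous in $\psi$ for the Gaussian $L_2$ norm, so their equality extends to our $\psi$ by smoothing $h$. Hence $\operatorname{Var}U=1+\Psi'(x_0)$.

Let $V\ge14$, and define $\tau$ by $\mathbb P(\mathcal N>\tau)=1/(4k)$. Then $\tau^2\le2\ln(4k)\le2V-3=(1+x_0)/(1-x_0)$. Consider the event that one coordinate exceeds $\tau$ in both $y$ and $y'$, while no other coordinate exceeds $\tau$ in either vector. It yields
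$$\Psi(x_0)\ge k\cdot\frac1{4k}\cdot\mathbb P\Big(\mathcal N>\tau\sqrt{\tfrac{1-x_0}{1+x_0}}\Big)\cdot\frac12\ge\frac{\mathbb P(\mathcal N>1)}8\ge\frac1{51}.$$
On the other hand, Gaussian hypercontractivity gives $\mathbb P(y\in E,\,y'\in E)\le\mathbb P(y\in E)^{2/(1+x)}$ for every Borel set $E$. So $\Psi(x)\le k^{-(1-x)/(1+x)}$, and $\Psi(1-14/V)\le1/128$. By convexity,
$$\operatorname{Var}U\ge\Big(\frac1{51}-\frac1{128}\Big)\frac V{14}.$$
Set $\Xi=-2h(z)+\frac2V\sum_jh(y_j)-\frac2\lambda U$ and $r^2=\operatorname{Var}\Xi$. Since $\operatorname{Var}h(z)\le1$, we get $r\ge\sqrt{2\operatorname{Var}U}-4$. Thus $r^2\ge2c_2V$ for $V\ge V_0$, with suitable numerical $c_2$ and $V_0$.

Now take $D=kd$ and $\rho=r/\sqrt d$. Let the second model correspond to the product of $d$ copies of the simplex with vertices $\rho e_1,\dots,\rho e_k$, where $(e_i)$ is the canonical basis. For fixed $d$ and $n\to\infty$, the Gram matrices of the folds tend to $I$. The normalized sums of the $\zeta_i$ over the folds tend in law to independent standard Gaussian vectors. By continuity of the minimizers, $(n\ell(\hat g),\,n\,\mathrm{crit})$ tends in law to $(|\Pi z|^2,H)$, where
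$$H=-F(z)+\frac1{\lambda V}\sum_j\Big[F(\lambda y_j)+|\Pi(\lambda y_j)|^2-2\sqrt V\langle Z_j,\Pi(\lambda y_j)\rangle\Big].$$
Here the Gaussian vectors lie in $\mathbb R^D$, and $F$ is as in Step 1 above. By (1), $\mathbb EH=R+w(\lambda)-w(1)\le2r^2$.

The variable $H$ is a sum of $d$ i.i.d. terms, one for each simplex. By dominated convergence, each term divided by $\rho$ tends to a copy of $\Xi$ in $L_2$ as $\rho\to0$. Hence, as $d\to\infty$, $H-\mathbb EH$ tends in law to $r^2\mathcal N$. Similarly, $|\Pi z|^2\to r^2$ in probability. Since $\mathbb P(\mathcal N<-2)>1/50$, it suffices to take $d$ large and then $n$ large.

(iii) Take the ball $\mathcal B(D^{1/6})$, so that $a=D^{-1/3}$. Fix $D$ and let $n\to\infty$. On a cell with $\nu$ observations and mean response $\bar Y$, the estimator is $\bar Y$ clipped at $\pm a\sqrt{D/n}$. Removing an observation moves $\bar Y$ by at most $2/(\nu-1)$. With probability tending to one, no removal changes the set of clipped cells.

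Clipped cells then contribute nothing to $n\,\mathrm{pen}_C$ or to $n(\mathrm{CV}-P_nf_{\hat g})$. An unclipped cell contributes respectively
$$C\Big(\frac\nu n+\frac{\nu-1}{n-1}\Big)\frac{\nu(1-\bar Y^2)}{(\nu-1)^2}\qquad\text{and}\qquad\Big(\frac{\nu^2}{(\nu-1)^2}-1\Big)\nu(1-\bar Y^2).$$
Both tend to $2$ in probability, because $C\sim n$. Let $\chi$ denote clipping to $[-a,a]$. Each of the three criteria, multiplied by $n$, tends in law to
$$H=\sum_{j=1}^D\big[\chi(\mathcal N_j)^2-2\mathcal N_j\chi(\mathcal N_j)+2\cdot\mathbf 1\{|\mathcal N_j|<a\}\big],$$
jointly with $n\ell(\hat g)\to\sum_j\chi(\mathcal N_j)^2$, where the $\mathcal N_j$ are independent standard normal variables.

By integration by parts, each summand of $H$ has mean $\mathbb E\chi(\mathcal N)^2\le a^2$. As $a\to0$, its variance is equivalent to $4a\sqrt{2/\pi}$ and its third absolute moment is $O(a)$. Thus $\mathbb EH\le D^{1/3}$, and $\operatorname{Var}H\ge3D^{2/3}$ for large $D$. By Lyapunov's central limit theorem,
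$$\liminf_{D\to\infty}\mathbb P(H<0)\ge\mathbb P(\mathcal N<-1/\sqrt3)>1/4 .$$
Finally, $D^{-1/3}\sum_j\chi(\mathcal N_j)^2\to1$ in probability, which gives the result. ∎

We end with the two tools used in the proof of Proposition 4. The first is Theorem 1 of Eldan, Mikulincer and Zhai [EMZ20]. The second is the matrix Chernoff inequality, see Theorem 1.1 of Tropp [Tr12].

**Theorem 9.** *Let $\zeta_1,\dots,\zeta_k$ be i.i.d. centered vectors in $\mathbb R^D$, with covariance $\Gamma$ and $|\zeta_i|\le\beta$ a.s. There is a coupling with $G\sim N(0,\Gamma)$ such that*
$$\mathbb E\Big|k^{-1/2}\sum_i\zeta_i-G\Big|^2\le\frac{\beta^2D\,(32+2\log_2k)}k .$$

**Theorem 10.** *Let $B_i$ be finitely many independent symmetric $D\times D$ matrices with $0\preceq B_i\preceq bI$ and $\sum_i\mathbb EB_i=I$. For $0<x\le1$,*
$$\mathbb P\Big(\Big\|\sum_iB_i-I\Big\|_{\rm op}>x\Big)\le2D\,e^{-x^2/(3b)} .$$

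## References

[Ar08] S. Arlot. V-fold cross-validation improved: V-fold penalization. arXiv:0802.0566, 2008.

[Ar09] S. Arlot. Model selection by resampling penalization. *Electron. J. Stat.* 3, 2009.

[AL16] S. Arlot and M. Lerasle. Choice of V for V-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* 17, 2016.

[AM09] S. Arlot and P. Massart. Data-driven calibration of penalties for least-squares regression. *J. Mach. Learn. Res.* 10, 2009.

[BZ21] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 2021.

[BM07] L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138, 2007.

[BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Bu89] P. Burman. A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika* 76, 1989.

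[CM87] P. H. Calamai and J. J. Moré. Projected gradient methods for linearly constrained problems. *Math. Programming* 39, 1987.

[Ch14] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.* 42, 2014.

[Ef83] B. Efron. Estimating the error rate of a prediction rule: improvement on cross-validation. *J. Amer. Statist. Assoc.* 78, 1983.

[EMZ20] R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48, 2020.

[GW17] S. van de Geer and M. J. Wainwright. On concentration for (regularized) empirical risk minimization. *Sankhya A* 79, 2017.

[NS17] F. Navarro and A. Saumard. Slope heuristics and V-fold model selection in heteroscedastic regression using strongly localized bases. *ESAIM Probab. Stat.* 21, 2017.

[OLT24] N. L. Oliveira, J. Lei and R. J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Stat.* 18, 2024.

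[Pi86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[Sa17] A. Saumard. A concentration inequality for the excess risk in least-squares regression with random design and heteroscedastic noise. arXiv:1702.05063, 2017.

[Tr12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[VDL06] A. W. van der Vaart, S. Dudoit and M. J. van der Laan. Oracle inequalities for multi-fold cross validation. *Statist. Decisions* 24, 2006.
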